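# Multiparametric linear programming: rank of the perturbation and degree of critical regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík described the regions of support set and optimal partition invariancy of a linear program with parameters in the objective function or in the right-hand side. We give explicit descriptions when all the data vary, the constraint matrix included, and determine which sets occur. For an affine perturbation of rank $r$, polynomials of degree at most $r$ suffice. We find the exact worst-case degree for each perturbation, allowing parameter-free rows and columns to be added. Conversely, every nonempty semialgebraic set in $\mathbb R^k$ is a region of either kind. For support set invariancy, a set described by polynomials of degree at most $d$ needs rank at most $2\binom{k+d-1}{k}$, however many polynomials are involved. If $k\ge2$ is fixed and only a bounded number of the polynomials vanish at any real projective point, the worst-case rank is $\Theta(d^{k/2})$. For optimal partition invariancy, no bound in terms of $k$ and $d$ holds in general.

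**Keywords:** *Linear programming, parametric optimization, matrix perturbation, critical region, semialgebraic set.*

## 1 Introduction

Parametric analysis asks for which values of the parameters a chosen feature of an optimal solution survives. Hladík [7] answered this for the support set and the optimal partition when the parameters are the objective coefficients or the right-hand sides. Each of his regions is given by explicit linear equations and inequalities, or is a finite union of such sets. He posed the question for parameters anywhere in the data, and this general case is our subject.

For $\mu\in\mathbb R^k$, consider the program

$$\min\ c(\mu)^Tx\ \text{ subject to }\ A(\mu)x=b(\mu),\ x\ge0, \tag{P$_\mu$}$$

where $A(\mu)\in\mathbb R^{m\times n}$, and its dual

$$\max\ b(\mu)^Ty\ \text{ subject to }\ A(\mu)^Ty\le c(\mu). \tag{D$_\mu$}$$

Let $x^*$ be optimal at a nominal point $\mu^0$, and let $P:=\sigma(x^*)$, where $\sigma(x):=\{j\mid x_j>0\}$. We use the *critical regions* of [7].

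- **Optimal basis invariancy.** $\Upsilon_B$ is the set of $\mu$ at which a given basis $B$ is optimal.
- **Support set invariancy.** $\Upsilon_1$, $\Upsilon_2$, $\Upsilon_3$ are the sets of $\mu$ at which some optimal $x$ has $\sigma(x)=P$, $\sigma(x)\supseteq P$, $\sigma(x)\subseteq P$, respectively.
- **Optimal partition invariancy.** $\Upsilon_p$ is the set of $\mu$ with the same optimal partition $(\mathcal B,\mathcal N)$ as $\mu^0$. Here $\mathcal B$ is the support of the primal part of a strictly complementary pair, and $\mathcal N$ is its complement.

We call the program *affine* if its data are affine functions of $\mu$. Their linear parts $\Delta A(\mu)$, $\Delta b(\mu)$, $\Delta c(\mu)$ form the *perturbation*. It determines two linear spaces of matrices,

$$\mathcal L':=\{(\Delta A(\mu),\Delta b(\mu))\mid\mu\in\mathbb R^k\},\qquad \mathcal L'':=\{(\Delta A(\mu)^T,\Delta c(\mu))\mid\mu\in\mathbb R^k\}.$$

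The *rank* $r$ of the program is the largest rank of a matrix in $\mathcal L'\cup\mathcal L''$. Both cases treated in [7] have $r=1$.

Real polynomials $p_1,\dots,p_N$ *describe* a set $S\subseteq\mathbb R^k$ if membership of $\mu$ in $S$ depends only on the signs of $p_1(\mu),\dots,p_N(\mu)$. Such sets are called *semialgebraic*. The *degree* of $S$ is the least $d$ such that polynomials of degree at most $d$ describe $S$.

The results of [7] were carried over to strictly convex quadratic programs in [8], and multiparametric conic programs are studied in [14]. The constraint matrix is fixed in both. For a varying matrix, optimal partitions have been examined along one direction [6, 9], and regions of active sets have been computed symbolically [5]. A single parameter in the matrix already leads to NP-hard problems [3, 4]. The closest precursors of our converse results are [1] and [2]. Alefeld, Kreinovich and Mayer [1] obtain semialgebraic sets as projections of solution sets of linear systems with dependent interval coefficients. Boralevi et al. [2] show that the least size of a uniform determinantal representation of one polynomial of degree $d$ has order $d^{k/2}$, for fixed $k\ge2$.

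Section 2 describes all five regions for arbitrary dependence on $\mu$, using classical tools. For affine programs it shows that their degree is at most $r$ and determines when this is attained (Theorem 3). Section 3 obtains prescribed sets as the regions themselves, with no projection. Its main point is that, for support set invariancy, the rank needed is bounded independently of the number of polynomials and of the way their signs are combined (Theorem 4). For polynomials in general position we find the optimal order of this bound (Theorems 5 and 6). Optimal partition invariancy behaves differently (Theorems 7–9).

**Notation**

| Symbol | Meaning |
|---|---|
| $A_P$ | the columns of $A$ indexed by $P$ |
| $M_{R,C}$ | the submatrix with rows $R$ and columns $C$ |
| $u\lneqq v$ | $u\le v$ and $u\ne v$ |
| $e_i$, $\mathbf 1$ | a unit vector, the vector of ones |
| $\mu^\alpha$ | the monomial $\mu_1^{\alpha_1}\cdots\mu_k^{\alpha_k}$ |

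## 2 Perturbation of all data

In Sections 2.1–2.3 the dependence on $\mu$ is arbitrary, and we omit the argument $\mu$. No assumption is made on degeneracy or on the rank of $A$.

The descriptions in [7] use generators of fixed cones. When $A$ varies, the cones change their combinatorial type, so we need one list of candidate generators valid for all $\mu$. We use a variant of Rockafellar's elementary vectors [10].

Let $M$ be a matrix, $R$ a set of $s\ge0$ rows and $C=\{j_0<\dots<j_s\}$ a set of columns. Define $g$ by

$$g_{j_i}:=(-1)^i\det M_{R,\,C\setminus\{j_i\}},\qquad g_j:=0\quad(j\notin C),$$

where an empty determinant equals $1$. All vectors $\pm g$ obtained in this way are the *Cramer vectors* of $M$. By Laplace expansion, $a^Tg$ is the determinant of $M_{R,C}$ with the row $a_C^T$ placed on top.

**Lemma 1.** *Let a cone be defined by requiring some entries of $x$ and of $Mx$ to be nonnegative, nonpositive or zero. Then it is generated by the Cramer vectors of $M$ that it contains.*

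*Proof.* The intersection of the cone with an orthant is pointed, so it is generated by its extreme rays. Let $M$ have $q$ columns. An extreme ray satisfies $q-1$ linearly independent equations of the forms $x_j=0$ $(j\notin C)$ and $(Mx)_i=0$ $(i\in R)$. Hence $|C|=|R|+1$ and $M_{R,C}$ has full row rank. The corresponding Cramer vector is nonzero and satisfies the same equations, so it or its negative generates the ray. $\square$

### 2.1 Optimal basis invariancy

The classical description is

$$\Upsilon_B=\{\mu\mid\det A_B\ne0,\ A_B^{-1}b\ge0,\ c^T-c_B^TA_B^{-1}A\ge0\}.$$

By Cramer's rule, these are conditions on the signs of minors of $(A,b)$ and $(A^T,c)$.

### 2.2 Support set invariancy

For any index set $Q$, let $\Upsilon[Q]$ be the set of $\mu$ at which some optimal solution has support $Q$. By definition,

$$\Upsilon_1=\Upsilon[P],\qquad\Upsilon_2=\bigcup_{Q\supseteq P}\Upsilon[Q],\qquad\Upsilon_3=\bigcup_{Q\subseteq P}\Upsilon[Q].$$

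**Theorem 1.** *Let $Z$ be the complement of $Q$. Then $\mu\in\Upsilon[Q]$ if and only if every Cramer vector $h$ of $A_Q^T$ satisfies*

$$A_Q^Th=0\ \Rightarrow\ b^Th=0,\qquad A_Q^Th\lneqq0\ \Rightarrow\ b^Th<0, \tag{1}$$

*and every Cramer vector $g$ of $A$ satisfies*

$$Ag=0,\ g_Z\ge0\ \Rightarrow\ c^Tg\ge0. \tag{2}$$

*Proof.* By complementary slackness, $\mu\in\Upsilon[Q]$ if and only if both systems

$$A_Qx_Q=b,\ x_Q>0\qquad\text{and}\qquad A_Q^Ty=c_Q,\ A_Z^Ty\le c_Z \tag{3}$$

are solvable. We apply the transposition theorems of Stiemke and Farkas (see [11]). The first system is solvable exactly when (1) holds for all $h\in\mathbb R^m$. The second is solvable exactly when (2) holds for all $g\in\mathbb R^n$.

It suffices to test generators of the cones $\{h\mid A_Q^Th\le0\}$ and $\{g\mid Ag=0,\ g_Z\ge0\}$. For the strict inequality, note that if a positive combination of generators has $A_Q^Th\ne0$, then so does one of its terms. Lemma 1 supplies the generators. $\square$

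### 2.3 Optimal partition invariancy

**Theorem 2.** *We have $\mu\in\Upsilon_p$ if and only if (1) holds with $Q=\mathcal B$ for every Cramer vector $h$ of $A_{\mathcal B}^T$, and every Cramer vector $g$ of $A$ with $Ag=0$ satisfies*

$$g_{\mathcal N}=0\ \Rightarrow\ c^Tg=0,\qquad 0\lneqq g_{\mathcal N}\ \Rightarrow\ c^Tg>0. \tag{4}$$

*Proof.* The optimal partition is $(\mathcal B,\mathcal N)$ exactly when the systems (3) are solvable with $Q=\mathcal B$ and with the dual inequalities made strict. By Motzkin's transposition theorem (see [11]), the strict dual system is solvable exactly when (4) holds for all $g$ with $Ag=0$. We pass to generators as before. $\square$

If $A$ is constant, then neither the Cramer vectors nor the premises of (1), (2) and (4) depend on $\mu$. What remains is a linear system in $b$ and $c$. This recovers Theorems 1, 3 and 5 of [7], up to the choice of generators.

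### 2.4 Degree of critical regions

From now on all programs are affine. For a linear space $\mathcal L$ of matrices, let $\delta(\mathcal L)$ be the largest rank in $\mathcal L$ if $\dim\mathcal L\ge2$, and let $\delta(\mathcal L):=\dim\mathcal L$ otherwise. Put

$$\delta:=\max\{\delta(\mathcal L'),\delta(\mathcal L'')\}\le r.$$

Lower bounds will rest on two standard facts. A real zero of a polynomial is *regular* if the gradient there is nonzero.

**Lemma 2.**

*(a) Let $a$ be a regular zero of an irreducible real polynomial $p$. Then $p$ divides every polynomial that vanishes at all real zeros of $p$ near $a$. If these zeros are boundary points of a set described by nonzero polynomials $p_1,\dots,p_N$, then $p$ divides some $p_j$.*

*(b) Let $k\ge2$ and $d\ge1$. Every real polynomial of degree at most $d$ sufficiently close to $\mu_1^d\pm\mu_2$ has degree $d$, is irreducible over $\mathbb C$, and has a regular zero.*

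*Proof.* (a) Say $\partial p/\partial\mu_k\ne0$ at $a$. If $p$ does not divide $F$, then by Gauss's lemma some polynomial combination $Gp+HF$ is nonzero and free of $\mu_k$. The zeros of $p$ near $a$ project onto a set with interior in $\mathbb R^{k-1}$, so $F$ cannot vanish at all of them. For the second claim take $F=p_1\cdots p_N$, which vanishes on the boundary.

(b) The homogenization of $\mu_1^d\pm\mu_2$ is irreducible, and the reducible forms of degree $d$ form an algebraic, hence closed, set. The regular zero persists by the implicit function theorem. $\square$

**Theorem 3.** *All five critical regions of an affine program have degree at most $\delta$. Conversely, let any perturbation with $\delta\ge2$ be given. After padding it with zero rows and columns, one can choose nominal data for which $\Upsilon_1=\Upsilon_p$ has degree exactly $\delta$.*

*Proof.* Every quantity tested in (1), (2) and (4) is zero or, up to sign, a minor of $(A,b)$ or $(A^T,c)$. So these minors describe all five regions. The homogeneous part of degree $j$ of such a minor is a linear combination of $j\times j$ minors of the corresponding perturbation matrix. It vanishes when $j$ exceeds the largest rank in $\mathcal L'$, respectively $\mathcal L''$. If that space has dimension one, the minors are polynomials in a single linear form. Their signs are then determined by comparing this form with finitely many constants. This proves the upper bound.

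For the converse, suppose first that $\delta=\delta(\mathcal L')$, and write $\Delta(\mu):=(\Delta A(\mu),\Delta b(\mu))$.

*Step 1: reduction to square matrices.* Choose $U\in\mathbb R^{\delta\times m}$ and $V\in\mathbb R^{(n+1)\times\delta}$ so that the matrices $L(\mu):=U\Delta(\mu)V$ include a nonsingular one and span a space of dimension at least two. Each requirement holds outside a proper algebraic set of pairs $(U,V)$. For the second one, this is because the functionals $X\mapsto u^TXv$ span the dual of the space of matrices, so two of them are independent on $\mathcal L'$. We may therefore also assume that the open cone

$$\Omega:=\{u\mid (Vu)_j>0\ (j\le n),\ (Vu)_{n+1}<0\}$$

is nonempty.

*Step 2: an irreducible determinant.* For every $M$, the polynomial $f_M(\mu):=\det(M+L(\mu))$ has degree $\delta$. Call a real singular matrix $M$ *good* if $f_M$ is irreducible over $\mathbb C$ and $\nabla f_M(0)\ne0$. We first show that a good matrix exists.

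For this purpose we may change the coordinates $\mu$ linearly and multiply $L$ by invertible matrices. So assume $L(\mu)=\mu_1I+\mu_2K+\cdots$, where $K$ is not a multiple of $I$. After a conjugation, $K_{1\delta}\ne0$. Conjugating by $\operatorname{diag}(\tau,1,\dots,1,\tau^{-1})$ with $\tau$ large and rescaling $\mu_2$ brings $K$ arbitrarily close to $e_1e_\delta^T$. Let $J$ have ones on the subdiagonal and zeros elsewhere. Then

$$\det(J+\mu_1I+\mu_2e_1e_\delta^T)=\mu_1^\delta\pm\mu_2.$$

By Lemma 2(b), the restriction of $f_J$ to the $(\mu_1,\mu_2)$-plane is irreducible of degree $\delta$ and has a regular zero $a$. Since the restriction has full degree, $f_J$ itself is irreducible. Hence $J+L(a)$ is good.

Return to the original coordinates. The singular matrices that are not good form a proper algebraic subset of $\{\det M=0\}$. Take a matrix of rank $\delta-1$ whose kernel meets $\Omega$. It is a regular zero of the irreducible polynomial $\det$, so by Lemma 2(a) there are good matrices arbitrarily close to it. Fix a good $M$ whose kernel is a line meeting $\Omega$.

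*Step 3: the program.* Consider the equations

$$\Delta A(\mu)x-w=\Delta b(\mu),\qquad\begin{pmatrix}x\\-1\end{pmatrix}=Vu,\qquad Uw+Mu=0 \tag{5}$$

in $x,u,w$. They imply $u\ne0$ and $(M+L(\mu))u=0$, so $f_M(\mu)=0$. Conversely, if $\mu$ is near $0$ and $f_M(\mu)=0$, then the kernel of $M+L(\mu)$ is a line meeting $\Omega$. Hence (5) has a solution with $x>0$.

For $\mu$ near $0$, the matrix of (5) has full column rank. Indeed, a solution of the homogeneous system has $(M+L(\mu))u=0$ and $(Vu)_{n+1}=0$. This forces $u=0$, and then $x=0$ and $w=0$.

Write $u$ and $w$ as differences of nonnegative vectors, and minimize $\Delta c(\mu)^Tx$ subject to (5) and $x\ge0$. Let $\mu^0=0$, and let $x^*$ be a solution with all variables positive. Full column rank makes the dual system in (3) solvable near $0$; the splitting only repeats dual equations up to sign. Thus $\Upsilon_1=\Upsilon_p$ coincides near $0$ with $\{f_M=0\}$. By Lemma 2(a), its degree is at least $\delta$.

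If $\delta=\delta(\mathcal L'')$, build (5) from $(\Delta A^T,\Delta c)$ and read it, without splitting, as $A(\mu)^Ty=c(\mu)$. Then $A(0)$ has full row rank. With $b(0):=A(0)\mathbf 1$, the primal equations have a positive solution for all $\mu$ near $0$. Taking $x^*=\mathbf 1$, we reach the same conclusion. $\square$

In particular, linear descriptions of the kind found in [7] exist for all programs carrying a given, possibly padded, perturbation if and only if $\delta\le1$.

### 2.5 Illustrative example

**Example 1.** Consider

$$\min\ x_1+x_2\ \text{ subject to }\ x_1+\mu_1x_2=1,\quad\mu_2x_1+x_2=1,\quad x\ge0,$$

with $\mu^0=0$ and $x^*=(1,1)^T$. Here $r=\delta=2$. The Cramer vectors of $A^T$ are $\pm e_1$, $\pm e_2$, $\pm(\mu_2,-1)^T$ and $\pm(1,-\mu_1)^T$. The first two pairs always satisfy (1). The other two give

$$\operatorname{sgn}(1-\mu_1)=\operatorname{sgn}(1-\mu_2)=\operatorname{sgn}(1-\mu_1\mu_2).$$

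On this set $A$ is singular only at $\mu=(1,1)$, where its kernel is orthogonal to $c$. So (2) and (4) add nothing, and

$$\Upsilon_1=\Upsilon_p=\{\mu\mid\mu_1<1,\ \mu_2<1,\ \mu_1\mu_2<1\}\cup\{(1,1)\}\cup\{\mu\mid\mu_1>1,\ \mu_2>1\}.$$

This region is neither convex, nor open, nor closed. Its boundary contains a branch of a hyperbola. The point $(1,1)$ does not belong to $\Upsilon_B$.

## 3 Prescribed critical regions

Now a nonempty semialgebraic set $S\subseteq\mathbb R^k$ and a point $\mu^0\in S$ are given. We look for a program of small rank with critical region $S$.

By a *system* we mean finitely many linear equations and inequalities whose coefficients are affine in $\mu$ and whose right-hand sides are constant. Its *rank* is the largest rank of the linear part of its coefficient matrix. A system that is solvable exactly for $\mu\in S$ gives a program of the same rank in either of two cases.

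**(W)** Suppose all inequalities are weak. Write the system as $A(\mu)^Ty\le c$, and put $b:=0$ and $x^*:=0$. For $\mu\in S$ the zero vector is optimal, and otherwise no optimal solution exists. Hence $\Upsilon_1=\Upsilon_2=\Upsilon_3=S$.

**(S)** Suppose all inequalities are strict. Split each unknown into two nonnegative ones, add slack variables, and put $c:=0$. A solution with all variables positive exists exactly for $\mu\in S$. Hence $\mathcal N=\emptyset$ and $\Upsilon_p=S$.

Polynomials are brought into systems by the usual linearization (cf. [2, 13]). A *tree* is a finite set $\mathcal U$ of exponent vectors that contains $0$, in which each $\alpha\ne0$ has a chosen *parent* $\alpha'=\alpha-e_{i(\alpha)}\in\mathcal U$. Consider

$$\xi_\alpha=\mu_{i(\alpha)}\,\xi_{\alpha'}\qquad(\alpha\in\mathcal U\setminus\{0\}), \tag{6}$$

$$\zeta_\alpha=v_\alpha+\sum_{\beta:\ \beta'=\alpha}\mu_{i(\beta)}\,\zeta_\beta\qquad(\alpha\in\mathcal U). \tag{7}$$

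Given $\xi_0$, system (6) has the unique solution $\xi_\alpha=\mu^\alpha\xi_0$. Given $v$, system (7) has a unique solution, and $\zeta_0=\sum_\alpha v_\alpha\mu^\alpha$. Parameters occur only in those columns of (6), and those rows of (7), that are indexed by parents. So each of the two systems has rank at most the number of parents.

### 3.1 Support set invariancy

The key step identifies the signs of arbitrarily many polynomials, zero signs included. As in linear programming duality, a single inequality forces many equalities.

**Lemma 3.** *Let $s(\mu)$ be the vector of signs of $p_1(\mu),\dots,p_N(\mu)$, where $N\ge1$. Let numbers $\lambda_s\ge0$, $s\in\{-1,0,1\}^N$, be given. Then the inequalities*

$$\begin{aligned}
&\Big|t_j-\sum_s\lambda_ss_j\Big|\le\omega-\sum_s\lambda_s&&(j=1,\dots,N),\\
&a_j\ge\pm\,\omega p_j(\mu),\qquad a_j\ge\sum_s\lambda_s|s_j|&&(j=1,\dots,N),\\
&\sum_jt_jp_j(\mu)\ge\sum_ja_j
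\end{aligned} \tag{8}$$

*have a solution $(\omega,t,a)$ if and only if $\lambda_s=0$ for all $s\ne s(\mu)$.*

*Proof.* Put $\Lambda:=\sum_s\lambda_s$ and write $p_j$ for $p_j(\mu)$. In any solution, the first line gives $\omega\ge\Lambda$ and $|t_j|\le\omega$. Hence $t_jp_j\le\omega|p_j|\le a_j$. The last line then forces

$$t_jp_j=\omega|p_j|=a_j\quad\text{for all }j.$$

If $p_j=0$, then $a_j=0$, so $s_j=0$ whenever $\lambda_s>0$. If $p_j\ne0$, then $t_j\operatorname{sgn}p_j=\omega$, and the first line gives

$$\sum_s\lambda_ss_j\operatorname{sgn}p_j\ge\omega-(\omega-\Lambda)=\Lambda.$$

So $s_j=\operatorname{sgn}p_j$ whenever $\lambda_s>0$.

Conversely, let $\lambda_s=0$ for $s\ne s(\mu)$. Choose $\omega\ge\Lambda$ with $\omega|p_j|\ge\Lambda$ for all nonzero $p_j$. Then $t:=\omega s(\mu)$ and $a_j:=\omega|p_j|$ satisfy (8). $\square$

**Theorem 4.** *Let $S\subseteq\mathbb R^k$ be nonempty and of degree at most $d$, where $d\ge1$. Then $S=\Upsilon_1=\Upsilon_2=\Upsilon_3$ for an affine program of rank at most $2\binom{k+d-1}{k}$.*

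*Proof.* Write $S=\{\mu\mid s(\mu)\in\Sigma\}$ for a set $\Sigma$ of sign vectors and polynomials $p_j=\sum_\alpha p_{j\alpha}\mu^\alpha$ of degree at most $d$. Regard $\lambda$ as unknown, and add to (8) the constraints

$$\lambda\ge0,\qquad\sum_{s\in\Sigma}\lambda_s=1. \tag{9}$$

By Lemma 3, (8)–(9) is solvable exactly for $\mu\in S$.

Take the tree of all exponents of degree at most $d$. It has at most $\binom{k+d-1}{k}$ parents. Add (6) with $\xi_0=\omega$, and replace each $\omega p_j(\mu)$ by $\sum_\alpha p_{j\alpha}\xi_\alpha$. Add (7) with $v_\alpha=\sum_jp_{j\alpha}t_j$, and replace $\sum_jt_jp_j(\mu)$ by $\zeta_0$. Parameters now occur only in one copy of (6) and one copy of (7). Apply (W). $\square$

For $d=1$ the bound is two. Thus every nonempty finite union of relatively open polyhedra, in any dimension, occurs already in rank two.

Lemma 3 also lets us switch between different systems according to the position of $\mu$, which improves the bound for large $d$. We say that nonzero polynomials have *multiplicity at most $\ell$* if at most $\ell$ of their homogenizations vanish at any nonzero point of $\mathbb R^{k+1}$. Polynomials in general position have multiplicity at most $k$, however many there are.

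**Theorem 5.** *Let $k\ge2$ and $d,\ell\ge1$. Let a nonempty set $S\subseteq\mathbb R^k$ be described by polynomials of degree at most $d$ and multiplicity at most $\ell$. Then $S=\Upsilon_1=\Upsilon_2=\Upsilon_3$ for an affine program of rank at most $10\,\ell\,(d+1)^{k/2}+2$.*

*Proof.* *Step 1: one product.* Following the idea of [2], we find two small trees such that $\mathcal U+\mathcal W$ contains all exponents of degree at most $d$. Write $[a]:=\{0,\dots,a\}$ and $h:=\lfloor k/2\rfloor$. For even $k$, take

$$\mathcal U:=[d]^h\times\{0\}^h,\qquad\mathcal W:=\{0\}^h\times[d]^h.$$

For odd $k$, put $q:=\lfloor\sqrt d\rfloor+1$ and take

$$\begin{aligned}
\mathcal U&:=[d]^h\times\{0\}^h\times[q-1],\\
\mathcal W&:=\big(\{0\}^h\times[d]^h\times\{0,q,\dots,(q-1)q\}\big)\cup\big(\{0\}^{2h}\times[(q-1)q]\big).
\end{aligned}$$

In each of these sets, every nonzero element has a possible parent. Since $d<q^2\le2(d+1)$, the sum $\mathcal U+\mathcal W$ contains the required exponents, and $|\mathcal U|+|\mathcal W|\le5(d+1)^{k/2}$.

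A polynomial $p$ of degree at most $d$ can thus be written as $\sum_{\alpha\in\mathcal U,\,\beta\in\mathcal W}p_{\alpha\beta}\mu^{\alpha+\beta}$. Take (6) on $\mathcal U$ and (7) on $\mathcal W$, with $v$ unknown. Link them by the equations $v_\beta=\sum_\alpha p_{\alpha\beta}\xi_\alpha$. Then $\zeta_0=p(\mu)\xi_0$. Only the linking equations depend on $p$, and they contain no parameters.

*Step 2: localization.* Put $z=(z_0,\dots,z_k):=(1,\mu)$. For a positive integer $T$, partition $\mathbb R^k$ into convex cells by the signs of the affine functions

$$Tz_i-az_j\qquad(0\le i,j\le k,\ a\in\mathbb Z,\ |a|\le T). \tag{10}$$

Throughout a cell, one index $j$ maximizes $|z_j|$, the sign of $z_j$ is constant, and each ratio $z_i/z_j$ varies by at most $1/T$. Hence $z/\|z\|_\infty$ ranges over a set of diameter at most $1/T$ in the maximum norm.

Every point of the compact sphere $\|z\|_\infty=1$ has a neighbourhood in which at most $\ell$ of the homogenized polynomials have a zero. By Lebesgue's number lemma, we can choose $T$ so that on each cell all but at most $\ell$ of the polynomials have no zero, and hence have constant sign. On the cell with sign vector $\gamma$, the set $S$ therefore agrees with a possibly empty set $S_\gamma$ described by $\ell$ polynomials of degree at most $d$.

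*Step 3: switching.* Represent $S_\gamma$ by (8)–(9) with $N=\ell$. Compute each of the $2\ell$ products $\omega p_j(\mu)$ and $t_jp_j(\mu)$ as in Step 1. This gives

$$S_\gamma=\{\mu\mid\exists y:\ E(\mu)y=0,\ F_\gamma y\le f_\gamma\},$$

where $F_\gamma$ and $f_\gamma$ are constant. The equations $E(\mu)y=0$ consist of the copies of (6) and (7). They are the same for all cells and have rank at most $10\ell(d+1)^{k/2}$.

Next take a separate copy of (8) for the functions (10), with unknown weights $\kappa\ge0$ in place of $\lambda$. Linearized as in Theorem 4, it has rank at most two. Add the constraints

$$E(\mu)y=0,\qquad F_\gamma y\le f_\gamma+\Big(\sum_{\gamma'\ne\gamma}\kappa_{\gamma'}\Big)\mathbf 1\quad\text{for every cell }\gamma.$$

Let $\mu$ lie in the cell $\gamma$. By Lemma 3, all weights other than $\kappa_\gamma$ vanish, while $\kappa_\gamma$ may be arbitrarily large. So $F_\gamma y\le f_\gamma$ is enforced, and the inequalities of the other cells do not restrict $y$. The whole system is therefore solvable if and only if $\mu\in S_\gamma$, that is, $\mu\in S$. Apply (W). $\square$

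A dimension count, similar to the one in [2], shows that the exponent $k/2$ is optimal.

**Theorem 6.** *For $k\ge2$ and $d\ge1$, there is a polynomial $p$ of degree $d$ such that $S=\{\mu\mid p(\mu)>0\}$ is nonempty, and every affine program having $S$ as one of its five critical regions satisfies*

$$(k+1)k^2r^2\ge\binom{k+d}{k}-1.$$

*Proof.* Let $\rho\ge0$ be the largest integer violating the inequality. Let $f(\mu)=\det M(\mu)$ be a nonzero minor of $(A,b)$ or $(A^T,c)$ in a program of rank at most $\rho$. Choose $a$ with $f(a)\ne0$ and write

$$M(a)^{-1}M(\mu)=I+\sum_i(\mu_i-a_i)K_i.$$

Each $K_i$ has rank at most $\rho$. So $K_i=XY_i$ for a common matrix $X$ with $k\rho$ columns. By the identity $\det(I+XY)=\det(I+YX)$, the polynomial $f$ is a constant multiple of

$$\det\Big(C_0+\sum_i\mu_iC_i\Big)\quad\text{for some }C_0,\dots,C_k\in\mathbb R^{k\rho\times k\rho}. \tag{11}$$

A nonzero polynomial has finitely many divisors up to scaling. Hence the polynomials of degree at most $d$ that divide a nonzero polynomial (11) form a semialgebraic set of dimension at most

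$$(k+1)k^2\rho^2+1<\binom{k+d}{k}.$$

This set has empty interior in the space of polynomials of degree at most $d$. By Lemma 2(b), some irreducible $p$ of degree $d$ with a regular zero lies outside it.

The zeros of $p$ near a regular zero are boundary points of $S$. Suppose $S$ were a critical region of a program of rank at most $\rho$. It would be described by the nonzero minors, so $p$ would divide one of them by Lemma 2(a). This is a contradiction. $\square$

For fixed $k\ge2$ and $\ell\ge1$, the worst-case rank needed for the sets in Theorem 5 is therefore $\Theta(d^{k/2})$.

### 3.2 Optimal partition invariancy

Lemma 3 relies on inequalities that hold with equality, so it is not available in case (S). Nevertheless, the same sets occur.

**Theorem 7.** *Every nonempty semialgebraic set is the region $\Upsilon_p$ of an affine program.*

*Proof.* Combining equations into sums of squares, write $S$ as a finite union of sets

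$$S_i=\{\mu\mid f_i(\mu)=0,\ q_{ij}(\mu)>0\ (j\in J_i)\}$$

with $J_i$ finite and nonempty. Consider the following constraints on $\tau_i,y_i,z_i$, for all $i$:

$$\sum_i\tau_i=1,\qquad f_i\tau_i=0,\qquad y_i>0,\qquad q_{ij}y_i>\tau_i+f_iz_i\quad(j\in J_i).$$

In any solution some $\tau_i$ is positive. Then $f_i=0$ and all $q_{ij}>0$, so $\mu\in S_i$.

Conversely, let $\mu\in S_{i_0}$. For $i\ne i_0$ put $y_i:=1$. If $f_i\ne0$, take $\tau_i:=0$ and choose $z_i$ with $f_iz_i<\min_jq_{ij}$. If $f_i=0$, take $z_i:=0$ and $\tau_i<\min_jq_{ij}$. The first equation now determines $\tau_{i_0}$. Put $z_{i_0}:=0$ and take $y_{i_0}$ large.

So the constraints are solvable exactly on $S$. Linearize all products by (6) and apply (S). $\square$

For sets given by strict inequalities, the bound of Theorem 4 remains valid.

**Theorem 8.** *Let $S=\bigcup_i\{\mu\mid p_j(\mu)>0\ (j\in J_i)\}$ be nonempty, where $p_1,\dots,p_N$ have degree at most $d$, $d\ge1$, and $J_i\subseteq\{1,\dots,N\}$. Then $S=\Upsilon_p$ for an affine program of rank at most $2\binom{k+d-1}{k}$.*

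*Proof.* Let $\mathcal I$ consist of the subsets of $\{1,\dots,N\}$ that contain no $J_i$. Consider

$$0<t_j<1\quad(j=1,\dots,N),\qquad\sum_jt_jp_j(\mu)>\sum_{j\in I}p_j(\mu)\quad(I\in\mathcal I).$$

Put $I^+:=\{j\mid p_j(\mu)>0\}$. The supremum of $\sum_jt_jp_j(\mu)$ over the open cube is $\sum_{j\in I^+}p_j(\mu)$.

If $\mu\notin S$, then $I^+\in\mathcal I$, so there is no solution. If $\mu\in S$, then each $I\in\mathcal I$ omits an element of $I^+$. Every right-hand side is then below the supremum, so a solution exists.

Linearize as in Theorem 4, with $\xi_0=1$, and apply (S). $\square$

For general sets no such bound is possible. The reason is the following remnant of the relative openness of $\Upsilon_p$ found in [7].

**Theorem 9.** *Suppose that the region $\Upsilon_p$ of an affine program has an interior point. Then a nonzero polynomial of degree at most $r$ vanishes at all points of $\Upsilon_p$ that are not interior. In particular, a closed convex $N$-gon in $\mathbb R^2$ can equal $\Upsilon_p$ only if $r\ge N$.*

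*Proof.* Let $\rho$ be the largest rank of $A_{\mathcal B}(\mu)$. Let $f=\det A_{R,C}$, $C\subseteq\mathcal B$, be a minor of order $\rho$ that is not identically zero. As in Theorem 3, $\deg f\le r$.

The systems $A_{\mathcal B}x_{\mathcal B}=b$ and $A_{\mathcal B}^Ty=c_{\mathcal B}$ are consistent on a nonempty open set. So all minors of order $\rho+1$ of their augmented matrices vanish identically. Wherever $f\ne0$, the two systems are therefore equivalent to their equations indexed by $R$ and by $C$, respectively.

Take $\mu\in\Upsilon_p$ with $f(\mu)\ne0$, and a strictly complementary pair at $\mu$. At nearby parameters, keep $x_j$ $(j\notin C)$ and $y_i$ $(i\notin R)$ fixed, and solve for the remaining entries. The result is continuous in the parameters, so the strict inequalities persist. Hence $\mu$ is an interior point.

For the polygon, $f$ vanishes on $N$ distinct lines, so $\deg f\ge N$. $\square$

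### 3.3 Remark

**Remark 1.** The bound two in Theorem 4 for $d=1$ cannot be lowered, even for $k=1$. If $r\le1$, the parameter enters each system in (3) only through one product $w=\mu z$, where $z$ is an affine function of the unknowns. Treat $w$ as a new unknown. The attainable pairs $(z,w)$ form a convex set. If this set contains the origin, the system is solvable for every $\mu$. Otherwise it is solvable for the values $w/z$, which fill at most one interval for each sign of $z$. So $\Upsilon_1$ is a union of at most four intervals, and a set of five points needs rank two.

## 4 Concluding remarks

The linear descriptions of [7] belong to the rank one case of a general description by polynomials whose degree is at most the rank of the perturbation. The regions of support set invariancy of affine programs, and likewise those of optimal partition invariancy, are exactly the nonempty semialgebraic sets.

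For fixed $k$, a family of nonempty sets can be realized as support set regions with bounded rank if and only if it has bounded degree. This fails for optimal partition regions. Every closed convex polygon is a support set region in rank two, but as an optimal partition region it needs rank at least its number of edges.

The bounds concern rank and degree only. The descriptions may involve exponentially many polynomials, and the constructed programs may be large. For fixed $k\ge2$ and unrestricted multiplicity, we have only shown that the worst-case rank for support set invariancy lies between constant multiples of $d^{k/2}$ and $d^k$. Its exact order remains open.
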